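# Under Two-Sided Noise, Deciding Can Be as Hard as Reconstructing Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents holds a hidden bit, and $k$ of these bits are one, where $2\le k\le n/2$. A query node reads a pool of agents through a noisy channel and reports how many ones it has seen. Suppose that false positives and false negatives both have constant positive probability. Then $O(n\ln k)$ adaptive queries reconstruct all bits, while $O(n)$ queries suffice for any parity. We ask whether every yes/no question is as cheap as a parity.

We show that an explicit quadratic polynomial over $\mathbb F_2$, and almost every Boolean function, is as hard as reconstruction up to a constant factor. First, for large $k$ these functions need $\Omega(n\ln k)$ adaptive queries if repetitions within a pool are charged for. Secondly, for $k=\Theta(n)$ they need $\Omega(n\ln n)$ reported bits even if query nodes, each reading every agent once, interact and compute arbitrary functions of their reads. Thirdly, they need $\Omega(n\ln\ln n)$ transmissions in El Gamal's noisy broadcast model with a fixed schedule, which matches Gallager's protocol. To our knowledge, no superlinear lower bound for a Boolean function with constant error was known in the last two models.

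**Index Terms:** Pooled Data, Random Noise, Noisy Broadcast, Query Complexity, Lower Bounds

## I. Introduction

The decision problem for noisy pooled data is the following. There is a set $V$ of $n$ agents, and an unknown set $S\subseteq V$ of $k$ agents has bit one. Query nodes read the agents through a noisy channel. Given a function $f$ with values $\pm1$, we want to find $f(S)$ with few queries.

We use the noisy channel of Hahn-Klimroth and Kaaser [1]. A one is read as zero with probability $p$, and a zero is read as one with probability $q$. The distinctive feature of their model is that the noise sits on the *edges* of the query graph, so every query node receives its own corrupted view of the agents.

We consider two kinds of queries. In the *count query model*, a node reports the sum of its reads, as in [1]. In the *bit query model*, a node is a computer that stores its reads and answers arbitrary yes/no questions about them. The second model is known as the generalized noisy decision tree [13]. It captures networks in which every listener hears a broadcast with independent noise.

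As usual, we speak of the *sublinear* regime if $k=n^\theta$ and of the *linear* regime if $k=\zeta n$. In the sublinear regime, the bounds of [1] jump from $O(k\ln n)$ queries for $q=0$ to $O(n\ln n)$ queries for $q>0$. Reading each agent on its own also takes $O(n\ln n)$ queries, so pooling appears to gain nothing.

For decision problems, pooling does gain. The parity of $n$ bits needs $\Theta(n\ln n)$ individual reads [7], but only $O(n)$ count queries. Since parity is as sensitive as a function can be, sensitivity arguments cannot rule out that $O(n)$ queries suffice for *every* Boolean function. The same obstacle arises for noisy broadcasts, where Goyal, Kindler and Saks [13] proved a tight bound for reconstruction but obtained superlinear bounds for Boolean functions only at polynomially small error. We overcome it in all three settings.

### A. Our Contribution

Let $n$ be even and split $V$ into halves $L$ and $R$. For $f:2^V\to\{\pm1\}$ and $Z\subseteq V$, define the matrix
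$$F_Z=\big(f(Z\cup\{i,j\})\big)_{i\in L\setminus Z,\;j\in R\setminus Z}.$$
We say that $f$ has *discrepancy at most* $\delta\le 1/2$ if the spectral norm satisfies $\|F_Z\|\le\delta n$ for every $Z$.

Our explicit example has a parameter $\ell$ with $2\le 2^\ell\le n/2$. Give each agent a label $g(i)\in\mathbb F_2^\ell$, using every label at most $n/2^\ell$ times in each half. Let
$$\mathrm{IP}_\ell(S)=(-1)^{\left\langle\sum_{i\in S\cap L}g(i),\;\sum_{j\in S\cap R}g(j)\right\rangle}.$$
The exponent is a quadratic polynomial in the hidden bits. By Lemma 5, $\mathrm{IP}_\ell$ has discrepancy at most $2^{-\ell/2}$, and almost every Boolean function has discrepancy $O(n^{-1/2})$.

In the next two theorems, $p,q>0$, $p+q<1$, and $S$ is a uniformly random set of size $k$ with $2\le k\le n/2$. The function $f$ has discrepancy at most $\delta$, and $N=\min\{k,1/\delta\}$. Algorithms may be adaptive, randomized and computationally unbounded. A count query on a set has cost one; Section II defines the cost of a multi-set.

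**Theorem 1 (Count Query Model).** *There is $c=c(p,q)>0$ such that every algorithm whose count queries have total cost at most $c\,n\ln N$ outputs $f(S)$ with probability at most $\frac12+O(N^{-1/8})$.*

*Remark.* Suppose that $k$ and $\ell$ exceed an absolute constant. Together with Section III, the theorem shows that computing $\mathrm{IP}_\ell$ with probability $2/3$ has cost $\Theta(n\min\{\ell,\ln k\})$. For almost every Boolean function the cost is $\Theta(n\ln k)$, the same as for reconstruction. Polynomials of degree one cost $O(n)$, so degree two is the smallest possible for such an example.

Our main result removes the assumption that query nodes compute sums.

**Theorem 2 (Bit Query Model).** *Let $\zeta>0$ be a constant, let $k\ge\zeta n$, and let $\varepsilon=\min\{p,q\}$, which may depend on $n$. Every algorithm with $m\ge n$ bit queries outputs $f(S)$ with probability at most*
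$$\frac12+C_\zeta\,\varepsilon^{-C}\frac{m}{n\ln N},$$
*where $C$ is an absolute constant and $C_\zeta$ depends only on $\zeta$.*

Thus, in the linear regime with constant noise, a function of discrepancy $n^{-\Omega(1)}$ needs $\Theta(n\ln n)$ bit queries. The explicit dependence on $\varepsilon$ yields our third result.

**Theorem 3 (Noisy Broadcast Model).** *Let the flip probability $\rho\in(0,1/2)$ and $\gamma>0$ be constants, and let $f$ have discrepancy at most $n^{-\gamma}$. Every noisy broadcast protocol with a fixed schedule that computes $f$ on every input with error at most $1/3$ uses $\Omega(n\ln\ln n)$ broadcasts.*

This applies to $\mathrm{IP}_\ell$ with $\ell=\lfloor\log_2n\rfloor-1$ and to almost every Boolean function. It is tight, because $O(n\ln\ln n)$ broadcasts deliver the whole input [10].

### B. Related Work

Work on noisy pooled data has concentrated on reconstruction. Scarlett and Cevher [4] give information-theoretic bounds. Greedy algorithms for the noisy channel are analyzed in [1], [2], and Li et al. [3] treat Gaussian noise and the case $q=0$. Limits of adaptive sparse recovery in related models appear in [5], [6].

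Computing functions from noisy reads of single bits was studied by Feige et al. [7]; see Gu, Li and Xu [8] for a recent general lower bound. These bounds do not transfer to pooled queries, as parity shows.

The noisy broadcast model is due to El Gamal [9]. Following Gallager's protocol [10], linear protocols were found for threshold functions [11], for OR under a stronger form of noise [12], and for the Hamming weight [13]. The closest work to ours is that of Goyal, Kindler and Saks [13]. They prove that reconstruction takes $\Omega(n\ln n)$ bit queries and $\Omega(n\ln\ln n)$ broadcasts. They obtain the same bounds for Boolean functions of linear sensitivity when the error is $n^{-\Omega(1)}$.

Other superlinear bounds concern sparse networks [14] or the simulation of long protocols [16]. Adaptive schedules are more powerful than fixed ones [15], and we make no claim about them.

From [13] we take the comparison of an input with its neighbors and the reduction used in Section IV-D. We also use the discrepancy method in its factorization form [17], [18], the level-one and level-two inequalities [19], and the pinning lemma [20], [21]. The new step is to flip *two* bits and to show that their interaction in the likelihood of a transcript is essentially an inner product of short vectors.

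## II. Model

A *read* of an agent is its bit sent through the channel, and all reads are independent given the hidden bits. The parameters $k,p,q$ are known. Bounds on the cost or the number of queries refer to every run of the algorithm.

### A. Count Query Model

A query is a multi-set that contains agent $i$ with multiplicity $r_i$. It makes $\Gamma=\sum_ir_i\ge1$ fresh reads and returns their sum. Its *cost* is $\Gamma^{-1}\sum_ir_i^4$.

Every set has cost one, whatever its size. A pool of $n/2$ agents sampled with replacement, as in [1], has expected cost below $7$. Some charge for repetitions is necessary, since one query containing a single agent $O(\ln n)$ times reveals its bit.

### B. Bit Query Model

There is an unlimited supply of query nodes. Node $a$ reads every agent once and stores the result $Y^a\in\{0,1\}^V$. A query selects a node $a$ and a Boolean function and returns the value of this function at $Y^a$. A node may be queried any number of times.

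### C. Noisy Broadcast Model

Each agent is a processor that knows its own bit, and an additional receiver has no input. A schedule fixed in advance determines who speaks in each step. The speaker sends one bit, which may depend on its input, on what it has heard, and on random coins. Every other party hears this bit flipped independently with probability $\rho$. At the end, the receiver produces the output.

## III. Algorithms

Two standard procedures give the upper bounds. Here $p$ and $q$ are constants.

*Repeated Counting.* Query a set $U$ exactly $r$ times. The average result has mean $q|U|+(1-p-q)|S\cap U|$. By Hoeffding's inequality, rounding recovers $|S\cap U|$ except with probability $2\exp(-r(1-p-q)^2/(2|U|))$. Hence $O(|U|\ln(2/\eta))$ queries achieve error $\eta$.

*Sequential Testing* (cf. [6]). Read an agent until the likelihood ratio of bit one against bit zero leaves the interval $(1/(20k),\,20n)$. Declare the bit according to the side on which it leaves.

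**Lemma 4.** *With error at most $1/3$, any parity can be computed with $O(n)$ count queries on sets, and $\mathrm{IP}_\ell$ with $O(n\ell)$ such queries. With the same error, $O(n\ln k)$ single reads reconstruct $S$.*

*Proof.* For a parity, apply repeated counting to its support. For $\mathrm{IP}_\ell$, apply it with $\eta=2^{-\ell}/6$ to each label class in each half.

Sequential testing errs on a one with probability at most $1/(20k)$ and on a zero with probability at most $1/(20n)$. By Wald's identity it uses $O(n\ln k+k\ln n)=O(n\ln k)$ reads in expectation. Aborting at five times this bound gives total error at most $0.3$. ∎

A single read is both a count query and a bit query.

## IV. Analysis

Both lower bounds have the same outline. After the algorithm has finished, we reveal all of $S$ except for two agents $i\in L$ and $j\in R$. We show that the posterior weight of $(i,j)$ essentially has the form $\alpha_i\alpha_je^{\langle u_i,v_j\rangle}$ with short vectors $u_i,v_j$. A function of small discrepancy is almost balanced under such weights.

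### A. Preliminaries

We write $x\lesssim y$ if $x\le\varepsilon^{-O(1)}y$, where $\varepsilon=\min\{p,q\}<1/2$. We first verify our examples.

**Lemma 5.** *The function $\mathrm{IP}_\ell$ has discrepancy at most $2^{-\ell/2}$. A uniformly random function has discrepancy $O(n^{-1/2})$ with probability at least $1-2^{-n}$.*

*Proof.* For $\mathrm{IP}_\ell$, the matrix $F_Z$ equals $((-1)^{\langle g(i),g(j)\rangle})$ up to signs of rows and columns. This is a submatrix of the tensor product of a Hadamard matrix, of norm $2^{\ell/2}$, and an all-ones matrix, of norm at most $n/2^\ell$.

For random $f$, the entries of each $F_Z$ are independent signs. Hence $\|F_Z\|=O(\sqrt n)$ except with probability $4^{-n}$ [22, Theorem 4.4.5]. Take a union bound over $Z$. ∎

**Lemma 6.** *Let $f$ have discrepancy at most $\delta$, and let $L'\subseteq L\setminus Z$ and $R'\subseteq R\setminus Z$. Suppose that $|\alpha_i|,|\alpha_j|\le e^\Lambda$ and $\|u_i\|^2,\|v_j\|^2\le\Lambda$ for all $i\in L'$ and $j\in R'$. Then*
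$$\Big|\sum_{i\in L',\,j\in R'}F_Z(i,j)\,\alpha_i\alpha_j\,e^{\langle u_i,v_j\rangle}\Big|\le\tfrac12\delta n^2e^{3\Lambda}.$$

*Proof.* Let $\Phi(u)=\bigoplus_{r\ge0}u^{\otimes r}/\sqrt{r!}$, so that $\langle\Phi(u),\Phi(v)\rangle=e^{\langle u,v\rangle}$. The vectors $x_i=\alpha_i\Phi(u_i)$ and $y_j=\alpha_j\Phi(v_j)$ have squared norm at most $e^{3\Lambda}$. Now use
$$\Big|\sum_{i,j} F_Z(i,j)\langle x_i,y_j\rangle\Big|\le\|F_Z\|\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.\qquad∎$$

*Transcripts.* Since $S$ is random, we may fix the coins of the algorithm. For any $X\subseteq V$, let $P_X(\pi)$ be the probability of the transcript $\pi$ when $X$ is the set of ones. The output is a function $\operatorname{out}(\pi)\in\{\pm1\}$, and the success probability is $\frac12+\frac12\mathbb E[\operatorname{out}(\pi)f(S)]$.

Write $X^i$ for $X$ with the bit of $i$ flipped, and $X^{ij}$ if the bits of $i\neq j$ are both flipped. Define
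$$\alpha_i(X)=\frac{P_{X^i}(\pi)}{P_X(\pi)},\qquad J_{ij}(X)=\ln\frac{P_{X^{ij}}(\pi)\,P_X(\pi)}{P_{X^i}(\pi)\,P_{X^j}(\pi)}.$$
We call $X$ the *base* and $J_{ij}$ the *interaction*. For $S=Z^{ij}$ we have $J_{ij}(Z)=J_{ij}(S)$ and
$$P_S(\pi)=P_Z(\pi)\,\alpha_i(Z)\,\alpha_j(Z)\,e^{J_{ij}},\qquad \alpha_i(Z)\,\alpha_i(S)=e^{-J_{ij}}.\tag{1}$$
We also note that $k\le n/2$ implies
$$\binom n{k-2}\Big/\binom nk\le\frac{4k^2}{n^2}.\tag{2}$$

*A single vector of reads.* Let $Y$ consist of one read of each bit in some collection, and let $A$ be a non-empty set of values of $Y$. At base $X$, let $1+\xi_i$ be the likelihood ratio of the read $Y_i$ under $X^i$ against $X$. Under $X$, the $\xi_i$ are independent and centered, and $1+\xi_i\in[\varepsilon,1/\varepsilon]$. Put
$$\mu_i=\mathbb E_X[\xi_i\mid Y\in A],\qquad\mu_{ij}=\mathbb E_X[\xi_i\xi_j\mid Y\in A],\qquad c_{ij}=\mu_{ij}-\mu_i\mu_j.$$
Flipping $i$ multiplies the probability of $A$ by $1+\mu_i$. Flipping $i$ and $j$ multiplies it by $1+\mu_i+\mu_j+\mu_{ij}$. Therefore the interaction of the event $A$ is
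$$J^A_{ij}=\ln\Big(1+\frac{c_{ij}}{(1+\mu_i)(1+\mu_j)}\Big).$$
The argument of the logarithm lies in $[\varepsilon^4,\varepsilon^{-4}]$, so
$$|J^A_{ij}|\lesssim|c_{ij}|,\qquad|J^A_{ij}-c_{ij}|\lesssim c_{ij}^2+|c_{ij}|\,(|\mu_i|+|\mu_j|).\tag{3}$$

### B. Count Query Model

In this section we prove Theorem 1. The letter $C$ denotes sufficiently large constants that depend only on $p$ and $q$.

Consider a query with $\Gamma$ reads, of which $t$ come from agents with bit one. Let $B_t(s)$ be the probability of the result $s$, and let $\varphi_s(t)=\ln B_t(s)$.

**Lemma 7.** *Whenever all arguments lie in $\{0,\dots,\Gamma\}$,*

(a) $|\varphi_s(t+2)-2\varphi_s(t+1)+\varphi_s(t)|\le C/\Gamma$,

(b) $\sum_sB_t(s)\big(B_t(s)/B_{t'}(s)\big)^6\le\exp\big(C(t-t')^2/\Gamma\big)$.

*Proof.* Regard each read as having its own hidden bit, and let $A$ be the event that the reads sum to $s$.

(a) The second difference is the interaction $J^A_{ij}$ of two reads. It is the same whether both have bit zero or both have bit one in the base. Give them the bit that is most frequent among the other reads. Then $i$ and $j$ belong to a set of $M\ge\Gamma/2+1$ reads that are exchangeable given $A$. The conditional variance of the sum of their $\xi$-values is non-negative, so $c_{ij}\ge-\varepsilon^{-2}/(M-1)$.

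On the other hand, $c_{ij}$ is a positive multiple of $B(s-2)B(s)-B(s-1)^2$, where $B$ is the distribution of the sum of the other reads. Sums of independent Bernoulli variables are log-concave, so $c_{ij}\le0$. The claim follows from (3).

(b) First flip a single read $i$, and take the base in which it has the most frequent bit of the others. By exchangeability, $\mu=\mu_i$ is the conditional expectation, given $s$, of an average of at least $\Gamma/2$ independent $\xi$-values. Hence $\mathbb E\mu=0$. Jensen's inequality and Theorem 10 give $\mathbb Ee^{\lambda\mu}\le e^{C\lambda^2/\Gamma}$ for all $\lambda$.

For real $z$, Taylor's theorem yields
$$(1+\mu)^z\le1+z\mu+C(1+z^2)\mu^2e^{C|z\mu|}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(1+\mu)^z\le1+\frac{C(1+z^2)}\Gamma e^{Cz^2/\Gamma}\le e^{2C(1+z^2)/\Gamma}.\tag{4}$$

Now let $t'=t\pm r$ with $r\ge1$. By (a),
$$\varphi_s(t')-\varphi_s(t)=r\big(\varphi_s(t\pm1)-\varphi_s(t)\big)+O(r^2/\Gamma).$$
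Apply (4) with $z=-6r$ if $t$ is the chosen base, and with $z=6r+1$ if $t\pm1$ is. ∎

Let query $a$ have multiplicities $r_{ai}$ and size $\Gamma_a$. The *load* of agent $i$ is $w_i=\sum_ar_{ai}^4/\Gamma_a$. The loads are determined by $\pi$ and sum to the total cost.

**Lemma 8.** *There is $C_1=C_1(p,q)\ge1$ with the following properties.*

(a) *For all $X$, $i$, $W$ and $h$, we have $P_X\big(w_i\le W,\ \alpha_i(X)<e^{-h}\big)\le e^{C_1W-6h}$.*

(b) *For all $Z$ and $\pi$ there are vectors $u_i$, $i\in L\setminus Z$, and $v_j$, $j\in R\setminus Z$, with $J_{ij}(Z)=\langle u_i,v_j\rangle$, $\|u_i\|^2\le C_1w_i$ and $\|v_j\|^2\le C_1w_j$.*

*Proof.* (a) By Lemma 7(b), the quantity $\alpha_i(X)^{-6}e^{-C_1w_i}$, evaluated along the run, is a supermartingale under $P_X$ that starts at one. Apply Markov's inequality.

(b) Let query $a$ have result $s$, and let $t=\sum_{i\in Z}r_{ai}$. Put
$$D_a(r,r')=\varphi_s(t+r+r')-\varphi_s(t+r)-\varphi_s(t+r')+\varphi_s(t)$$
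if $t+r+r'\le\Gamma_a$, and $D_a(r,r')=0$ otherwise. This is a sum of $rr'$ second differences, so $|D_a(r,r')|\le Crr'/\Gamma_a$. Moreover, $J_{ij}(Z)=\sum_aD_a(r_{ai},r_{aj})$.

Index coordinates by pairs $(a,r)$ with $r\ge1$, and set
$$u_i(a,r)=\mathbf 1\{r=r_{ai}\}\frac{r^2}{\sqrt{\Gamma_a}},\qquad v_j(a,r)=D_a(r,r_{aj})\frac{\sqrt{\Gamma_a}}{r^2}.$$
Then $\langle u_i,v_j\rangle=J_{ij}(Z)$, $\|u_i\|^2=w_i$ and $\|v_j\|^2\le C^2w_j\sum_rr^{-2}$. ∎

*Proof of Theorem 1.* Let $\Lambda=\frac18\ln N$ and $W=\Lambda/(7C_1)$, and assume that the total cost is at most $nW/16$. Call an agent *light* if its load is at most $W$. At most $n/16$ agents are not light.

*Many ones are light.* Let $\mathcal B$ be the event that $S\cap L$ contains fewer than $ke^{-2\Lambda}$ light agents. Let $G$ be the set of light agents $i\in L\setminus S$ with $\alpha_i(S)\ge e^{-\Lambda}$.

By Chebyshev's inequality, $|L\setminus S|\ge n/5$ except with probability $O(1/n)$. By Lemma 8(a), the expected number of light agents with $\alpha_i(S)<e^{-\Lambda}$ is at most $ne^{-5\Lambda}$. Therefore
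$$|G|\ge\frac n5-\frac n{16}-\frac n{80}=\frac n8$$
except with probability $O(e^{-\Lambda})$.

We now count twice:
$$\frac n8\sum_{(S,\pi)\in\mathcal B,\ |G|\ge n/8}P_S(\pi)\le e^\Lambda\sum_{(S,\pi)\in\mathcal B}\ \sum_{i\in G}P_{S\cup\{i\}}(\pi)\le e^\Lambda(ke^{-2\Lambda}+1)\binom n{k+1}.$$
For the last step, observe that a pair $(S',\pi)$ with $|S'|=k+1$ occurs at most once for each light agent in $S'\cap L$. If it occurs at all, there are at most $ke^{-2\Lambda}+1$ such agents.

Since $\binom n{k+1}\le\frac nk\binom nk$, we get $\mathbb P(\mathcal B)=O(e^{-\Lambda}+e^\Lambda/k)=O(e^{-\Lambda})$. The same holds for $R$.

*Hiding two agents.* Let $\nu$ be the number of pairs of light agents in $(S\cap L)\times(S\cap R)$. We have shown that $\nu\ge k^2e^{-4\Lambda}$ with probability $1-O(e^{-\Lambda})$. Choose such a pair $(i,j)$ uniformly at random and let $Z=S\setminus\{i,j\}$. As $i$ and $j$ are light, $\nu$ is a function of $(Z,\pi)$.

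Let $\mathcal E$ be the event that $\nu\ge k^2e^{-4\Lambda}$ and $\alpha_i(Z),\alpha_j(Z)\le e^\Lambda$. Lemma 8(b) gives $|J_{ij}|\le C_1W$. So by (1), $\alpha_i(Z)>e^\Lambda$ implies $\alpha_i(S)<e^{-\Lambda+C_1W}$.

By Lemma 8(a), a fixed agent is light and satisfies this last inequality with probability at most $e^{7C_1W-6\Lambda}=e^{-5\Lambda}$. There are at most $k^2$ pairs. When $\nu\ge k^2e^{-4\Lambda}$, each is chosen with probability at most $e^{4\Lambda}/k^2$. The same argument applies to $j$, so $\mathbb P(\mathcal E)=1-O(e^{-\Lambda})$.

*The output is uncorrelated with $f$.* The tuple $(Z,i,j,\pi)$ has probability $P_{Z^{ij}}(\pi)/(\nu\binom nk)$. For fixed $(Z,\pi)$, the event $\mathcal E$ restricts $i$ and $j$ separately. Hence (1), (2), Lemma 6 and Lemma 8(b) give
$$\big|\mathbb E[\operatorname{out}(\pi)f(S)\mathbf 1_{\mathcal E}]\big|\le\frac{e^{4\Lambda}}{k^2\binom nk}\sum_{Z,\pi}P_Z(\pi)\cdot\tfrac12\delta n^2e^{3\Lambda}\le2\delta e^{7\Lambda}\le2N^{-1/8}.$$
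Since $e^{-\Lambda}=N^{-1/8}$, the theorem follows. ∎

### C. Bit Query Model

In this section we prove Theorem 2. Let $\beta=m/n\ge1$ and $b=\lceil n^{3/4}\rceil$. We number the nodes in the order of their first use, so only the nodes $1,\dots,m$ occur.

The interaction is no longer exactly an inner product of short vectors. For nodes that answer few queries, the errors cancel because they form a martingale. A node that answers many queries can create strong correlations among its reads, and we destroy these by revealing additional information.

*Probes.* Call a node *busy* once it has answered $b$ queries of the algorithm. We *probe* each busy node twice: immediately after its $b$-th answer, and after the algorithm has finished. To probe node $a$, choose $r\in\{0,\dots,b-1\}$ uniformly, and reveal the entries of $Y^a$ at $r$ independent uniform positions.

The algorithm ignores the probes. From now on, $\pi$ includes the probes and their coins. There are at most $2m/b$ probes, so $\pi$ contains at most $3m$ answers.

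At any time, let $A_a$ be the set of values of $Y^a$ that agree with the answers of node $a$ so far. The probability of the transcript is $\prod_aP_X(Y^a\in A_a)$ times a factor that does not depend on $X$. In particular, the $Y^a$ are conditionally independent under $P_X$.

Let $\mu_i^a,\mu_{ij}^a,c_{ij}^a,J_{ij}^a$ be the quantities of Section IV-A for the final set $A_a$. Then
$$\alpha_i(X)=\prod_a(1+\mu_i^a),\qquad J_{ij}(X)=\sum_aJ_{ij}^a.$$
A bar, as in $\bar\mu_i^a$, denotes the value just after the first probe of $a$. If $a$ never becomes busy, it denotes the final value. We define the vector
$$u_i(X)=(\bar\mu_i^a)_{a\le m}.$$

**Lemma 9.** *Fix any base $X$. Draw $\pi$ from $P_X$, and independently draw $(i,j)$ uniformly from $L\times R$. Then*

(a) *$\mathbb E\|u_i\|^2\lesssim\beta$ and $\mathbb E|\ln\alpha_i|\lesssim\beta$, and likewise for $j$,*

(b) $\mathbb E\sum_a(\bar c_{ij}^a)^2\lesssim\beta n^{-1/4}$,

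(c) *$\Delta_{ij}=J_{ij}+\langle u_i,u_j\rangle$ satisfies $\mathbb E|\Delta_{ij}|\lesssim\beta n^{-1/8}$.*

*Proof.* Let $d_a=-\ln P_X(Y^a\in A_a)$. The expectation of $\sum_ad_a$ is the entropy of the answers given the coins, so it is at most $3m\ln2$. Also $\bar d_a\le d_a$.

Node $a$ gives at most $2b$ answers up to the time at which $\bar d_a$ is evaluated. Fix the coins and the reads of all other nodes. These answers then partition the values of $Y^a$ into at most $4^b$ sets, which are the possible sets $\bar A_a$. Hence $P_X(\bar d_a>t)\le4^be^{-t}$. Splitting at $t=3b$, we obtain
$$\mathbb E\sum_a(1+d_a)=O(m),\qquad\mathbb E\sum_a(1+\bar d_a)^2=O(bm).$$
Lemma 11 in the appendix, averaged over $i$ and $j$, now gives
$$\mathbb E\sum_a\big((\mu_i^a)^2+(\bar\mu_i^a)^2\big)\lesssim\beta,\tag{5}$$
$$\mathbb E\sum_a\big((\bar\mu_{ij}^a)^2+(\bar\mu_i^a\bar\mu_j^a)^2\big)\lesssim\frac{bm}{n^2}\lesssim\beta n^{-1/4}.\tag{6}$$
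This proves (b) and the first part of (a).

Along the run, $\mu_i^a$ and $\mu_{ij}^a$ are martingales that start at zero. They move only when node $a$ answers, so the martingales of different nodes are orthogonal. This remains true if we stop each of them after the first probe of its node. Therefore
$$\mathbb E\Big(\sum_a\mu_i^a\Big)^2\lesssim\beta,\qquad\mathbb E\Big(\sum_a\bar\mu_{ij}^a\Big)^2\lesssim\beta n^{-1/4}.\tag{7}$$
Since $|\ln(1+\mu_i^a)-\mu_i^a|\lesssim(\mu_i^a)^2$, the second part of (a) follows from (5) and (7).

It remains to prove (c). Each $\xi_i$ is an affine function of the read with slope at most $1/\varepsilon$ in absolute value. By Lemma 12, a probe of node $a$ therefore leaves $\mathbb E|c_{ij}^a|\lesssim b^{-1/2}$, conditionally on everything before the probe. Summing over the probes gives
$$\mathbb E\sum_{a\text{ busy}}\big(|c_{ij}^a|+|\bar c_{ij}^a|\big)\lesssim mb^{-3/2}\le\beta n^{-1/8}.\tag{8}$$

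Now write
$$\Delta_{ij}=\sum_a\bar\mu_{ij}^a+\sum_a\big(J_{ij}^a-\bar c_{ij}^a\big).$$
Apply the first bound of (3) to the busy nodes. Apply the second bound to the other nodes, for which barred and final values agree. This yields
$$|\Delta_{ij}|\lesssim\Big|\sum_a\bar\mu_{ij}^a\Big|+\sum_{a\text{ busy}}\big(|c_{ij}^a|+|\bar c_{ij}^a|\big)+\sum_a(\bar c_{ij}^a)^2+\sum_a|\bar c_{ij}^a|\big(|\bar\mu_i^a|+|\bar\mu_j^a|\big).$$
The expectations of the first three terms are $\lesssim\beta n^{-1/8}$ by (7), (8) and (b). For the last term, the same bound follows from (b), (5) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* In this proof, $\lesssim$ also hides factors that depend on $\zeta$. Let $\Lambda=\frac1{48}\ln N$.

*Hiding two agents.* Let $\nu=|S\cap L|\,|S\cap R|$. By Chebyshev's inequality, $\nu\ge k^2/9$ except with probability $9/k$. For such $S$, choose $(i,j)$ uniformly from $(S\cap L)\times(S\cap R)$, independently of $\pi$, and let $Z=S\setminus\{i,j\}$. Note that $\nu$ is a function of $Z$.

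Call an agent $h\notin Z$ *good* if $\alpha_h(Z)\le e^\Lambda$ and $\|u_h(Z)\|^2\le\Lambda$. Let $\mathcal E$ be the event that $\nu\ge k^2/9$, both $i$ and $j$ are good, and $J_{ij}\le\Lambda+1$.

*The event $\mathcal E$ is likely.* Since $k\ge\zeta n$, the pair $(i,j)$ has bounded density with respect to the uniform distribution on $L\times R$. So we may use Lemma 9 at base $S$. It gives
$$\mathbb E|J_{ij}|\le\mathbb E|\Delta_{ij}(S)|+\mathbb E\big[\|u_i(S)\|\,\|u_j(S)\|\big]\lesssim\beta.$$
By (1), it follows that $\mathbb E|\ln\alpha_i(Z)|\lesssim\beta$.

The second identity in (1) also holds for the single event $\bar A_a$. It reads
$$\big(1+\bar\mu_i^a(Z)\big)\big(1+\bar\mu_i^a(S)\big)=e^{-\bar J_{ij}^a}.$$
With (3) we get $|\bar\mu_i^a(Z)|\lesssim|\bar\mu_i^a(S)|+|\bar c_{ij}^a(S)|$. Hence $\mathbb E\|u_i(Z)\|^2\lesssim\beta$ by Lemma 9(a) and (b).

The same bounds hold for $j$. Markov's inequality gives
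$$1-\mathbb P(\mathcal E)\lesssim\beta/\Lambda.\tag{9}$$

*The output is uncorrelated with $f$.* Fix $Z$ with $\nu\ge k^2/9$, and fix $\pi$. From now on all quantities have base $Z$. Let
$$K_{ij}=\alpha_i\alpha_je^{-\langle u_i,u_j\rangle}$$
if $i$ and $j$ are good, and $K_{ij}=0$ otherwise. We claim that
$$\Big|\frac{P_{Z^{ij}}(\pi)}{P_Z(\pi)}\mathbf 1_{\mathcal E}-K_{ij}\Big|\le e^{3\Lambda+1}|\Delta_{ij}|.\tag{10}$$
If $i$ or $j$ is not good, the left side is zero. If both are good and $J_{ij}\le\Lambda+1$, then (10) follows from (1) and the mean value theorem. If both are good and $J_{ij}>\Lambda+1$, then $\Delta_{ij}>1$ and $K_{ij}\le e^{3\Lambda}$, so (10) holds again.

The tuple $(Z,i,j,\pi)$ has probability $P_{Z^{ij}}(\pi)/(\nu\binom nk)$. By (10),
$$\big|\mathbb E[\operatorname{out}(\pi)f(S)\mathbf 1_{\mathcal E}]\big|\le\frac9{k^2\binom nk}\sum_{Z,\pi}P_Z(\pi)\Big(\Big|\sum_{i,j}F_Z(i,j)K_{ij}\Big|+e^{3\Lambda+1}\sum_{i,j}|\Delta_{ij}|\Big).$$
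We bound the first inner sum by Lemma 6 with $v_j=-u_j$. We bound the second by Lemma 9(c), this time at base $Z$. With (2), the right side is
$$\lesssim e^{3\Lambda}\big(\delta+\beta n^{-1/8}\big)\lesssim\beta N^{-1/16}\lesssim\beta/\ln N.$$
Together with (9), this proves the theorem. ∎

### D. Noisy Broadcast Model

In this section we prove Theorem 3. The simulation is that of Goyal, Kindler and Saks [13], and we include it for completeness.

*Restricting the input.* Suppose that the protocol has $T$ broadcasts, and let $r=\lfloor4T/n\rfloor+1$. Fewer than $n/4$ processors speak more than $r$ times. In each half, choose $\lfloor n/4\rfloor$ processors that speak at most $r$ times, and fix all other inputs to zero.

This leaves a function on $n'=2\lfloor n/4\rfloor$ agents. Its matrices $F_Z$ are submatrices of the original ones, so for large $n$ its discrepancy is at most $3n^{-\gamma}$. We compute it in the bit query model with
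$$p=q=\varepsilon=\frac{\rho^r}{\rho^r+(1-\rho)^r}\ge\rho^r.$$

*One read yields $r$ noisy copies.* Let $Q_0$ and $Q_1$ be the distributions of $r$ independent $\rho$-noisy copies of the bits $0$ and $1$. Their ratio is at most $(1-\varepsilon)/\varepsilon$ in both directions. Hence
$$Q'_y=\frac{(1-\varepsilon)Q_y-\varepsilon Q_{1-y}}{1-2\varepsilon}$$
is a probability distribution for $y\in\{0,1\}$. A node that has read $y$ samples from $Q'_y$. If the hidden bit is $x$, the sample has distribution $(1-\varepsilon)Q'_x+\varepsilon Q'_{1-x}=Q_x$.

*Simulating a broadcast.* We assign one query node to each processor and one to the receiver. Each node keeps track of what its party has heard. When processor $i$ is due to speak, we ask its node for the bits $z_0$ and $z_1$ that $i$ would send on input $0$ and on input $1$. Every other node proceeds as follows.

- If $z_0=z_1$, or if the input of $i$ was fixed, it records $z_0$ flipped with probability $\rho$.
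- Otherwise it records $z_y$, where $y$ is its next unused noisy copy of the bit of $i$.

In both cases the recorded bits are independent $\rho$-noisy copies of the bit that $i$ would have sent. One last query returns the receiver's output. Thus $2T+1$ bit queries simulate the protocol exactly.

Apply Theorem 2 with $k=n'/2$ and $m=\max\{n',2T+1\}=O(rn')$. The success probability is at least $2/3$ and $\ln N=\Omega(\ln n)$. Hence $r\rho^{-Cr}=\Omega(\ln n)$. It follows that $r=\Omega(\ln\ln n)$ and $T=\Omega(n\ln\ln n)$. ∎

## V. Conclusion

Under two-sided noise, pooling makes counting cheaper than reconstruction, but this advantage can disappear already for polynomials of degree two. In the linear regime, neither interaction nor arbitrary computation at the query nodes restores it. The reason is that a short transcript couples two hidden bits essentially only through an inner product of short vectors.

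Theorem 2 is limited to the linear regime, because its proof needs a random pair of ones to resemble a random pair of agents. We leave open whether $\Omega(n\ln k)$ bit queries are necessary in the sublinear regime. Our proofs also need $p,q>0$, and they do not determine the leading constants.

## Appendix

**Theorem 10 (Hoeffding and Khintchine bounds [22, Chapter 2]).** *Let $\xi_1,\dots,\xi_n$ be independent and centered with $|\xi_i|\le M$, and let $x\in\mathbb R^n$. For $\lambda\in\mathbb R$ and $r\ge2$,*
$$\mathbb E\exp\Big(\lambda\sum_ix_i\xi_i\Big)\le e^{\lambda^2M^2\|x\|^2/2},\qquad\Big\|\sum_ix_i\xi_i\Big\|_{L^r}=O\big(M\sqrt r\,\|x\|\big).$$

The next two lemmas are standard. We include their proofs to make the dependence on the parameters explicit.

**Lemma 11 (Level-one and level-two inequalities, cf. [19]).** *In the notation of Section IV-A, let $d=-\ln P_X(Y\in A)$. Then*
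$$\sum_i\mu_i^2\lesssim1+d,\qquad\sum_{i\in L,\,j\in R}\mu_{ij}^2\lesssim(1+d)^2.$$

*Proof.* Let $r=2+d$. By Hölder's inequality, every random variable $g$ satisfies
$$\mathbb E_X[g\mid Y\in A]\le e^{d/r}\|g\|_{L^r}\le e\|g\|_{L^r}.$$
For $g=\sum_ix_i\xi_i$ with $\sum_ix_i^2=1$, Theorem 10 gives $\|g\|_{L^r}\lesssim\sqrt r$.

For $g=\sum_{i\in L,j\in R}x_{ij}\xi_i\xi_j$ with $\sum_{i,j}x_{ij}^2=1$, condition on the reads in $R$ and apply Theorem 10. Minkowski's inequality and a second application of Theorem 10 then give
$$\|g\|_{L^r}^2\lesssim r\sum_i\Big\|\sum_jx_{ij}\xi_j\Big\|_{L^r}^2\lesssim r^2.$$
Maximizing over the coefficients proves both claims. ∎

**Lemma 12 (Pinning, cf. [20], [21]).** *Let $Y\in\{0,1\}^V$ have any distribution. Let $r$ be uniform in $\{0,\dots,b-1\}$, and let $h_1,h_2,\dots$ be independent uniform agents. For an independent uniform pair $(i,j)\in L\times R$,*
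$$\mathbb E\big|\operatorname{Cov}(Y_i,Y_j\mid Y_{h_1},\dots,Y_{h_r})\big|=O(b^{-1/2}).$$

*Proof.* For fixed indices, the chain rule for mutual information gives
$$\sum_{r=0}^{b-1}I(Y_i;Y_{h_{r+1}}\mid Y_{h_1},\dots,Y_{h_r})\le H(Y_i)\le\ln2.$$
The agent $h_{r+1}$ lies in $R$ with probability $1/2$. Averaging over the indices and $r$ therefore gives $\mathbb E\,I(Y_i;Y_j\mid Y_{h_1},\dots,Y_{h_r})\le(2\ln2)/b$.

The covariance of two bits is at most, in absolute value, the total variation distance between their joint distribution and the product of their marginals. The claim follows from the inequalities of Pinsker and Jensen. ∎
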